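\documentclass[reqno,a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\title{Sharp regularity of optimal transport maps\\ for non-controllable LQ costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\maketitle

\begin{abstract}
We consider optimal transport for the cost defined by a linear quadratic control problem that is not controllable. For positive continuous densities on convex bodies, Hindawi, Pomet and Rifford proved that the optimal map is continuous. Under the same assumptions, we show that it inherits the modulus of continuity of the densities, with an arbitrarily small loss in the exponent. The estimate holds up to the boundary of the support, away from the extreme leaves of the reachability foliation, where continuity can fail. Moreover, $C^{0,\alpha}$ densities give a map that is $C^{0,\alpha}$ in the interior, and $W^{1,p}$ densities, $p>n$, give a map that is $W^{1,p}$ away from the extreme leaves. These exponents are optimal. The supports need not be smooth or strictly convex. The main step is a uniform, almost Lipschitz estimate for the Brenier map under perturbations of the densities and of their convex supports.
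\end{abstract}

\section{Introduction}

Let $\mu_0,\mu_1$ be probability measures on $\R^n$ and let $c:\R^n\times\R^n\to[0,+\infty]$ be a cost function. Monge's problem is to minimize
$$
\int_{\R^n}c(x,T(x))\,d\mu_0(x)
$$
over the measurable maps $T$ with $T_\sharp\mu_0=\mu_1$. A minimizer of finite cost is called an \emph{optimal transport map}. For the Euclidean cost $\frac12|x-y|^2$ and compactly supported, absolutely continuous measures, Brenier \cite{Br} showed that there is exactly one, and that it is the only gradient of a convex function sending $\mu_0$ to $\mu_1$. We call it the \emph{Brenier map}. Its regularity on convex domains is now well understood, after the work of Caffarelli \cite{C90,C92,C96}, Urbas \cite{U}, Savin and Yu \cite{SY}, Collins and Tong \cite{CT}, and others.

This paper deals with costs of the form
\begin{equation}\label{cost}
c(x,y)=\inf\Bigl\{\frac12\int_0^1\bigl(\la x(t),Wx(t)\ra+\la u(t),Uu(t)\ra\bigr)dt\Bigr\},
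\end{equation}
where $W\ge0$ and $U>0$ are symmetric matrices and the infimum runs over the controls $u\in L^2([0,1];\R^m)$ that steer the linear system
\begin{equation}\label{system}
\dot x=Ax+Bu
\end{equation}
from $x(0)=x$ to $x(1)=y$. These \emph{LQ costs} were studied by Hindawi, Pomet and Rifford \cite{HPR}; see also \cite{AL,RS}. If \eqref{system} is controllable, they showed that the optimal map is a Brenier map up to a linear change of coordinates. If it is not, $\R^n$ is foliated by parallel affine leaves, the mass of each leaf has to go to a prescribed leaf, and the optimal map is a family of Brenier maps, one per leaf. They proved that this map is continuous when the supports are convex and the densities are positive and continuous on them. Their argument is by compactness and gives no rate.

Our aim is to find the actual regularity of the map in the non-controllable case. The Monge--Amp\`ere equation has no ellipticity across the leaves, so one has to understand how a Brenier map reacts when its densities and its two supports change. The slices of a convex body may have corners and flat pieces, and these may appear and disappear from one slice to the next. The known Lipschitz estimates in the uniform norm \cite{GS,CDK} need smooth, uniformly convex supports. We prove an almost Lipschitz estimate for arbitrary convex supports and continuous densities, and deduce H\"older and Sobolev estimates for the optimal map in all variables.

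Section \ref{RESULTS} contains the statements, and Section \ref{PRE} collects what we need about a single Brenier map. The two theorems are proved in Sections \ref{PROOF1} and \ref{PROOF2}. The examples of Section \ref{EXAMPLES} show in what sense they are sharp. Section \ref{COMMENTS} compares the results and the method with earlier work.

\section{Main results}\label{RESULTS}

\subsection{Preliminaries on linear systems}

Let $d$ be the rank of $(B,AB,\dots,A^{n-1}B)$. We leave aside the case $d=0$, in which the only map of finite cost is $e^A$. By Kalman's decomposition there are linear coordinates $x=(x_1,x_2)\in\R^d\times\R^{n-d}$ in which \eqref{system} reads
$$
\dot x_1=A_1x_1+A_3x_2+B_1u,\qquad \dot x_2=A_2x_2,
$$
with $(A_1,B_1)$ controllable. The \emph{leaves} are the level sets of $\pi_2(x)=x_2$. The system is controllable when $d=n$, and then the second block is absent. All we use about the cost is the following formula.

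\begin{proposition}[{\cite[Sections 4 and 5]{HPR}}]\label{PROPcost}
There are an invertible $d\times d$ matrix $E$ and polynomials $k_0,k_1$ such that
$$
c(x,y)=\begin{cases}k_0(x)+k_1(y)-\la x_1,Ey_1\ra&\text{if }y_2=e^{A_2}x_2,\\ +\infty&\text{otherwise.}\end{cases}
$$
\end{proposition}

The expression in \cite{HPR} also has terms that couple $x_2$ and $y_1$. They are absorbed in $k_1$ by substituting $x_2=e^{-A_2}y_2$.

\subsection{The controllable case}

A \emph{modulus} is a continuous, concave, non-decreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Given a modulus $\omega$ and $\Lambda>1$, let $\cA=\cA(d,\Lambda,\omega)$ be the set of pairs $(X,f)$ such that
\begin{itemize}
\item $X$ is a compact convex subset of the open ball $B_\Lambda\subset\R^d$ and contains some ball of radius $1/\Lambda$;
\item $f:\R^d\to[1/\Lambda,\Lambda]$ satisfies $|f(x)-f(x')|\le\omega(|x-x'|)$.
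\end{itemize}
A pair $\mu=(X,f)$ also stands for the probability measure on $X$ with density $f/\int_Xf$. Any positive continuous density on a convex body can be represented in this way, by McShane extension and truncation. With $d_H$ the Hausdorff distance, we set
$$
\Delta_q\bigl((X,f),(\tilde X,\tilde f)\bigr)=d_H(X,\tilde X)+\|f-\tilde f\|_{L^q(\conv(X\cup\tilde X))}.
$$

\begin{theorem}\label{THM1}
Assume that \eqref{system} is controllable, so that $d=n$. Let $\mu=(X,f)$, $\nu=(Y,g)$, $\tilde\mu=(\tilde X,\tilde f)$ and $\tilde\nu=(\tilde Y,\tilde g)$ belong to $\cA$, and put $\Delta_q=\Delta_q(\mu,\tilde\mu)+\Delta_q(\nu,\tilde\nu)$. The optimal transport maps from $\mu$ to $\nu$ and from $\tilde\mu$ to $\tilde\nu$ are homeomorphisms $T:X\to Y$ and $\tilde T:\tilde X\to\tilde Y$ with the following properties.
\begin{itemize}
\item[(i)] For every $\gamma\in(0,1)$,
\begin{equation}\label{stab1}
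|T(x)-\tilde T(\tilde x)|\le C\bigl(|x-\tilde x|+\Delta_d\bigr)^\gamma\qquad\forall x\in X,\ \tilde x\in\tilde X.
\end{equation}
\item[(ii)] Suppose that $\omega(r)=\Lambda r^\alpha$ with $\alpha\in(0,1]$, and let $q\in(d,\infty)$ and $\eps>0$. Then $T$ is locally Lipschitz in $\Int X$, and
\begin{align}
|\nabla T(x)|&\le C\dist(x,\partial X)^{-\eps}&&\text{for a.e. }x\in X,\label{hess}\\
|T(x)-\tilde T(x)|&\le C\,\Delta_q\,\dist\bigl(x,\partial(X\cap\tilde X)\bigr)^{-\eps}&&\forall x\in\Int(X\cap\tilde X).\label{stab2}
\end{align}
In particular $\|\nabla T\|_{L^p(X)}\le C$ and $\|T-\tilde T\|_{L^p(X\cap\tilde X)}\le C\Delta_q$ for every $p\in[1,\infty)$.
\end{itemize}
The constants depend only on $d,\Lambda,\omega,E$ and the exponents.
\end{theorem}

The new assertions are those that compare $T$ with $\tilde T$. The regularity of a single map is known; see Section \ref{COMMENTS}.

\subsection{The non-controllable case}

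Now let $1\le d<n$. As observed in \cite{HPR}, a transport of finite cost can exist only if
\begin{equation}\label{compat}
(\pi_2)_\sharp\mu_1=(e^{A_2}\circ\pi_2)_\sharp\mu_0.
\end{equation}
Let $\Omega_i$ be the support of $\mu_i$ and let $P=\pi_2(\Omega_0)$. For $K\subset P$ we write $\Omega_0^K=\Omega_0\cap\pi_2^{-1}(K)$. The leaves over $\partial P$ are called \emph{extreme}. Our main result is the following.

\begin{theorem}\label{THM2}
Assume that \eqref{compat} holds, that $\Omega_0,\Omega_1$ are convex bodies, and that $\mu_i$ has a density $f_i$ which is positive and continuous on $\Omega_i$, with modulus $\omega$, for $i=0,1$. Then the optimal transport map has a representative $T$ that is a homeomorphism from $\Omega_0\cap\pi_2^{-1}(\Int P)$ onto $\Omega_1\cap\pi_2^{-1}(e^{A_2}\Int P)$. For every compact set $K\subset\Int P$, the following holds.
\begin{itemize}
\item[(i)] For every $\gamma\in(0,1)$ there is $C$ such that
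$$
|T(x)-T(x')|\le C\bigl(|x-x'|+\omega(|x_2-x_2'|)\bigr)^\gamma\qquad\forall x,x'\in\Omega_0^K.
$$
\item[(ii)] If $f_i\in C^{0,\alpha}(\Omega_i)$ for $i=0,1$, with $\alpha\in(0,1]$, then $T\in C^{0,\alpha'}(\Omega_0^K)$ for all $\alpha'<\alpha$, and $T\in C^{0,\alpha}_{\rm loc}(\Int\Omega_0)$. More precisely, for every $\eps>0$ there is $C$ such that
$$
|T(x)-T(x')|\le C\delta^{-\eps}|x-x'|^\alpha
$$
whenever $\delta>0$ and $x,x'\in\Omega_0^K$ are at distance at least $\delta$ from $\partial\Omega_0$.
\item[(iii)] If $f_i\in W^{1,p}(\Int\Omega_i)$ for $i=0,1$, with $n<p<\infty$, then $T\in W^{1,p}(\Int\Omega_0^K)$.
\end{itemize}
The corresponding statements hold for $T^{-1}$.
\end{theorem}

The hypotheses of (i) are those of the continuity statement in \cite[Theorem 2.3]{HPR}. Note that $\Omega_0^K$ includes the part of $\partial\Omega_0$ lying over $K$. For Lipschitz densities, the theorem says that $T$ is locally bi-Lipschitz in the interior, and belongs to $C^{0,\gamma}\cap W^{1,p}$ on $\Omega_0^K$ for all $\gamma<1$ and $p<\infty$. Even for constant densities, $T$ need not be $C^1$ in the interior, nor Lipschitz on $\Omega_0^K$, nor continuous at the extreme leaves (Section \ref{EXAMPLES}).

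\section{Preliminaries in optimal transport theory}\label{PRE}

In this section the cost is the Euclidean one on $\R^d$. Here and in Section \ref{PROOF1}, $C$ and $c$ are positive constants that depend only on $d,\Lambda,\omega$ and on the exponents under consideration. Any further dependence is shown by a subscript. The transpose of a matrix $M$ is $M^*$.

We call $(X,f)\in\cA$ \emph{regular} if $f$ is smooth and $\partial X$ is smooth with positive curvature (no condition on $X$ if $d=1$). Fix regular pairs $\mu=(X,f)$ and $\nu=(Y,g)$, and normalize $f,g$ to have integral one on $X,Y$. By \cite{C96,U}, the Brenier map is a smooth diffeomorphism $T=\nabla\varphi:X\to Y$, up to the boundary, and $H=\nabla^2\varphi$ is positive definite. Its inverse is $\nabla\varphi^*$, where $\varphi^*$ is the Legendre transform. This smoothness is used only qualitatively.

We write $y=T(x)$, $y'=T(x')$, $y_0=T(x_0)$ and so on, and we view every function of $x\in X$ also as a function of $y\in Y$. Thus
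$$
d\mu=f\,dx=g\,dy,\qquad dy=\det H\,dx,\qquad\nabla_x=H\nabla_y,
$$
and the measures $d\mu$, $dx$, $dy$ are comparable. The Bregman divergence and the sections of $\varphi$ are
$$
D(x,x')=\varphi(x)+\varphi^*(y')-\la x,y'\ra,\qquad S_h(x_0)=\{x\in X\mid D(x,x_0)<h\}.
$$
We have $0\le D\le C$ and
\begin{equation}\label{sym}
D(x,x')+D(x',x)=\la x-x',y-y'\ra.
\end{equation}
Exchanging $\mu$ and $\nu$ exchanges the two arguments of $D$. Sections are convex, and $S_h(x_0)$ contains $x_0+R^{-1}(S_{Rh}(x_0)-x_0)$ for $R\ge1$. Therefore
\begin{equation}\label{doubling}
|S_{Rh}(x_0)|\le R^d|S_h(x_0)|.
\end{equation}

We use two theorems of Caffarelli.

\begin{theorem}[\cite{C92,C96}]\label{THMengulf}
For all $x_0\in X$, $h>0$ and $x,x',x'',x'''\in S_h(x_0)$,
\begin{equation}\label{engulf}
|\la x-x',y''-y'''\ra|\le Ch.
\end{equation}
\end{theorem}

The usual formulation is in terms of centred sections; see \cite[Section 3]{JS} or \cite[Proposition 2.3, (1) and (3)]{CT}. It says that $S_h(x_0)$ lies in a bounded convex set $S'$ with barycentre $x_0$ such that $T(S'\cap X)$ lies in a translate of $Ch(S'-x_0)^\circ$, where $^\circ$ denotes the polar set. The constant depends only on $d$ and the doubling constants of $\mu,\nu$, hence only on $d,\Lambda$. Since $x_0-S'\subset d(S'-x_0)$, this gives \eqref{engulf}.

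\begin{theorem}[\cite{C90}]\label{THMint}
Let $\widehat S$ be an open convex set with $B_1\subset\widehat S\subset B_d$, and let $w$ be convex in $\widehat S$, continuous up to the boundary, and zero on $\partial\widehat S$. Assume that $\det\nabla^2w\ge1/M$ and $\|\det\nabla^2w\|_{C^{0,a}}\le M$, with $a\in(0,1)$. Then $\widehat S$ contains the ball of radius $1/M'$ about the minimum point of $w$, and on that ball $\nabla^2w\ge I/M'$ and $\|\nabla^2w\|_{C^{0,a}}\le M'$. Here $M'$ depends only on $d,a,M$.
\end{theorem}

By \eqref{sym} and \eqref{engulf}, $D\le Ch$ on $S_h(x_0)\times S_h(x_0)$. Hence $D$ is a quasi-distance:
\begin{equation}\label{quasi}
D(x',x)\le CD(x,x'),\qquad D(x,x'')\le C\bigl(D(x,x')+D(x',x'')\bigr).
\end{equation}

\begin{lemma}\label{LEMosc}
There is a bounded non-decreasing function $\vartheta$, depending only on $d,\Lambda,\omega$, with $\vartheta(0+)=0$ and the following property. For each of the functions $f$, $g$ and $\det H$, the ratio of any two values taken on $S_h(x_0)$ is at most $1+\vartheta(h)$.
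\end{lemma}

\begin{proof}
Translate so that $x_0=y_0=0$ and $\varphi(0)=0$. Then $D(x,0)=\varphi(x)$ and $D(0,x)=\varphi^*(y)$. By \eqref{sym} and \eqref{quasi}, $\la y,\nabla\varphi^*(y)\ra\ge(1+c)\varphi^*(y)$. Integration along rays gives $\varphi^*(\tau y)\le C\tau^{1+c}$ for $\tau\in[0,1]$ and $y\in Y$. So $T(S_h(0))\supset C^{-1}h^{1/(1+c)}Y$ for $h\le1$, and \eqref{engulf} yields $|x|\le Ch^{c/(1+c)}$ on $S_h(0)$. By symmetry and \eqref{quasi}, $|y|$ satisfies the same bound. The lemma follows, since $\det H=f(x)/g(y)$.
\end{proof}

The first estimate below is the global $C^{1,1-\eps}$ regularity of $\varphi$, which is known (see Section \ref{COMMENTS}). We need its constants to be uniform over $\cA$, so we include a proof. It is a weighted version of the monotonicity computation of Collins and Tong \cite{CT}.

\begin{lemma}\label{LEMround}
For $\eps\in(0,1/2)$, $x,x',x_0\in X$ and $0<h\le2$,
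\begin{gather}
cD(x,x')^{\frac12+\eps}\le|x-x'|,\ |y-y'|\le CD(x,x')^{\frac12-\eps},\label{round}\\
\int_{S_h(x_0)}\tr H^{-1}\,dy\le Ch^{-2\eps}|S_h(x_0)|.\label{trace}
\end{gather}
In particular $T$ and $T^{-1}$ have $C^{0,\gamma}$ norm at most $C$, for each $\gamma<1$.
\end{lemma}

\begin{proof}
Normalize as in the previous proof, and put $S_h=S_h(0)$ and $\Sigma=S_h-S_h$. John's lemma gives $|\Sigma|\le C|S_h|$ and $|\Sigma||\Sigma^\circ|\le C$. Also $|S_h|\le C|T(S_h)|$, and $T(S_h)\subset Ch\Sigma^\circ$ by \eqref{engulf}. Hence
\begin{equation}\label{volume}
|S_h|\le|\Sigma|\le Ch^{d/2}.
\end{equation}
Let $\psi=\la x,y\ra$, so that $\varphi\le\psi\le C\varphi$. For a unit vector $e$, set
$$
k=(1-\psi/h)_+,\qquad Z(h)=\int k\,dx,\qquad I(h)=\int|\la x,e\ra|\,k\,dx,\qquad m(h)=\sup_{S_h}|\la x,e\ra|.
$$
Then $Z\le|S_h|$ and $I\le mZ$. Choose $\bar x\in S_h$ with $|\la\bar x,e\ra|\ge2m/3$. For a small $c$, we have $k\ge1/2$ and $|\la x,e\ra|\ge cm/4$ on the set $c(\frac34\bar x+\frac14S_h)$. Thus $I\ge C^{-1}m|S_h|$, and the weight $w=|\la x,e\ra|Z/I$ is at most $C$ on $S_h$.

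Put $a=\la x,Hx\ra$ and $b=\la y,H^{-1}y\ra$, so that $ab\ge\psi^2$. Since $X$ and $Y$ are convex and contain the origin,
$$
\int_X\dv_x\bigl(|\la x,e\ra|\,k\,x\bigr)dx\ge0\qquad\text{and}\qquad\int_Y\dv_y(k\,y)\,dy\ge0.
$$
Expanding, and using Lemma \ref{LEMosc} in the second inequality, we get
\begin{equation}\label{twoineq}
\frac1h\int_{\{\psi<h\}}w(\psi+a)\,dx\le(d+1)Z,\qquad\frac1h\int_{\{\psi<h\}}(\psi+b)\,dx\le d(1+\vartheta(h))Z.
\end{equation}
Let $\kappa\in(0,1)$. The constants $C$ below depend neither on $\kappa$ nor on $\eps$, until $\kappa$ is chosen. On $S_h$,
$$
(1+\kappa w)(\psi+a)+\psi+b\ge\bigl(2+\kappa w+2\sqrt{1+\kappa w}\bigr)\psi\ge(4+2\kappa w-C\kappa^2)\psi.
$$
The inequality $\int\dv_x(kx)\,dx\ge0$ gives $h^{-1}\int_{\{\psi<h\}}(\psi+a)\,dx\le dZ$. Moreover $Z$ and $I$ are locally Lipschitz, and for a.e.\ $h$
$$
hZ'=\frac1h\int_{\{\psi<h\}}\psi\,dx\le dZ,\qquad \frac{hI'}{I}Z=\frac1h\int_{\{\psi<h\}}w\psi\,dx.
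$$
Together with \eqref{twoineq}, these facts imply
$$
4\frac{hZ'}Z+2\kappa\frac{hI'}I\le2d+(d+1)\kappa+d\vartheta(h)+C\kappa^2.
$$
Choose $h_\kappa\le1$ with $\vartheta(h_\kappa)\le\kappa^2$. Since $S_{h_\kappa}\supset ch_\kappa X$, both $I(h_\kappa)$ and $Z(h_\kappa)$ are at least $c_\kappa$. Integrating from $h$ to $h_\kappa$ and using \eqref{volume},
$$
c_\kappa h^{2d+(d+1)\kappa+C\kappa^2}\le Z^4I^{2\kappa}\le Ch^{2d+d\kappa}m^{2\kappa}\qquad(h\le h_\kappa).
$$
So $m(h)\ge c_\kappa h^{1/2+C\kappa}$ for every $e$, and $\Sigma$ contains the open ball of this radius about the origin. The convex hull of that ball and of a point $x\in S_h$ lies in $\Sigma$, so \eqref{volume} gives $|x|\le C_\kappa h^{1/2-C\kappa}$. Taking $\kappa$ small proves the upper bound for $|x-x'|$ in \eqref{round}; it is trivial when $D(x,x')\ge h_\kappa$. The upper bound for $|y-y'|$ follows by symmetry. The lower bounds then follow from $D(x,x')\le|x-x'||y-y'|$.

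For \eqref{trace}, consider the convex set $S^*=\{y\in Y\mid\varphi^*(y)<Ch\}$. By \eqref{quasi} and \eqref{doubling}, for a suitable $C$ it contains $T(S_h)$ and has volume comparable to $|S_h|$. By \eqref{round}, $|x|\le Ch^{1/2-\eps}$ on $S^*$, and $S^*$ contains $ch^{1/2+\eps}Y$, hence a ball of radius $r\ge ch^{1/2+\eps}$. The perimeter of $S^*$ is therefore at most $d|S^*|/r$. Since $\tr H^{-1}=\dv_yx$, the divergence theorem on $S^*$ gives \eqref{trace}.
\end{proof}

\section{Proof of Theorem \ref{THM1}}\label{PROOF1}

By Proposition \ref{PROPcost}, $E\circ T$ is the Brenier map from $\mu$ to $E_\sharp\nu$. After changing $\Lambda$ and $\omega$ by constant factors, we may thus assume that the cost is Euclidean. Until the last step all pairs are regular, and we keep the notation of Section \ref{PRE}.

We shall join the two transport problems by a path and estimate the derivative $\xi$ of the potential along it. This derivative solves a Neumann problem for the form $\int\Gamma(\cdot,\cdot)\,d\mu$, where
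$$
\Gamma(\xi,\eta)=\la H^{-1}\nabla_x\xi,\nabla_x\eta\ra=\la\nabla_x\xi,\nabla_y\eta\ra=\la H\nabla_y\xi,\nabla_y\eta\ra,\qquad\Gamma(\xi)=\Gamma(\xi,\xi).
$$
We have no control on the ellipticity of this problem, on the curvature of the boundaries, or on the derivatives of $f$ and $g$. The idea is to replace $d\mu$ once by $dy$ and once by $dx$. This gives two operators in non-divergence form without drift, and a maximum principle in two variables can be applied to the pair.

\subsection{Two auxiliary operators}

Set
$$
\cL_0\zeta=\tr(H^{-1}\nabla_x^2\zeta)=\dv_y(\nabla_x\zeta),\qquad\cL_1\zeta=\tr(H\nabla_y^2\zeta)=\dv_x(\nabla_y\zeta).
$$
Let $n_X,n_Y$ be the outer unit normals. As $T$ is a diffeomorphism, $Hn_Y(y)$ is a positive multiple of $n_X(x)$ for $x\in\partial X$, so $\la n_X(x),n_Y(y)\ra>0$. Given $\xi\in C^\infty(X)$ and $t>0$, the oblique derivative problems
\begin{equation}\label{resolvent}
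\begin{aligned}
\xi_0-t\cL_0\xi_0&=\xi\ \text{ in }X,&\qquad\la n_Y,\nabla_x\xi_0\ra&=0\ \text{ on }\partial X,\\
\xi_1-t\cL_1\xi_1&=\xi\ \text{ in }Y,&\qquad\la n_X,\nabla_y\xi_1\ra&=0\ \text{ on }\partial Y
\end{aligned}
\end{equation}
therefore have unique smooth solutions and obey the comparison principle \cite[Section 6.7]{GT}. The function $D_0=D(\cdot,x_0)$ satisfies
\begin{equation}\label{barrier}
\cL_0D_0=d\ \text{ in }X,\qquad\la n_Y,\nabla_xD_0\ra=\la n_Y,y-y_0\ra\ge0\ \text{ on }\partial X,
\end{equation}
and $D(x_0,\cdot)$ has the same properties for the second problem.

Given positive definite matrices $H,H'$, we call \emph{coupling} a pair of $d\times d$ matrices $(\sigma,\rho)$ with $\sigma\sigma^*=H^{-1}$ and $\rho\rho^*=H'$.

\begin{lemma}\label{LEMalg}
Assume that $\det H\le(1+\vartheta)\det H'$ for some number $\vartheta\ge0$.
\begin{itemize}
\item[(a)] There is a coupling with $2d-2\tr(\sigma^*\rho)\le\vartheta$.
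\item[(b)] For every $\lambda>1$ there is $c_0=c_0(d,\lambda)>0$ such that, if $\vartheta\le c_0$ and $p,q\in\R^d$ satisfy $\la p,q\ra\ge\lambda$, then some coupling satisfies
$$
J(\sigma,\rho):=2d-2\tr(\sigma^*\rho)-|\sigma^*p-\rho^*q|^2\le-c_0.
$$
\end{itemize}
\end{lemma}

\begin{proof}
We may multiply $\sigma$ and $\rho$ on the right by orthogonal matrices. By the singular value decomposition, there is thus a coupling for which $M=\sigma^*\rho$ is diagonal with positive entries $m_i$. Then $\tr M-d\ge\log\det M\ge-\vartheta/2$, which is (a).

If $\tr M\ge d+c_0/2$, this coupling also proves (b). Otherwise $\sum(m_i-1-\log m_i)\le c_0$, so $M=I+o(1)$ as $c_0\to0$. With $a=\sigma^*p$ and $b=\rho^*q$,
$$
\lambda\le\la p,q\ra=\la a,M^{-1}b\ra\le\|M^{-1}\|\,|a||b|.
$$
Let $O$ be the reflection in the hyperplane $b^\perp$. Then $(\sigma,\rho O)$ is a coupling, $(\rho O)^*q=-b$, and $\tr(MO)\ge\tr M-2\|M\|$. Hence
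$$
J(\sigma,\rho)+J(\sigma,\rho O)\le2c_0+4\|M\|-2|a|^2-2|b|^2\le4-4\lambda+o(1).
$$
For $c_0$ small, one of the two terms on the left is at most $-c_0$.
\end{proof}

The next lemma says that, below the scale $t$ and up to a small error, the pair $(\xi_0,\xi_1)$ has a better H\"older exponent than $\xi$.

\begin{lemma}\label{LEMtwo}
Let $0<\beta<\beta'<1/2$, and let $\xi\in C^\infty(X)$ satisfy $|\xi(x)-\xi(x')|\le ND(x,x')^\beta$ for all $x,x'$. Then
\begin{equation}\label{close}
|\xi_0-\xi|\le(d+1)Nt^\beta.
\end{equation}
Moreover, there is $C_1=C_1(d,\beta')$ such that for every $s>0$ and all $t\le t_s$,
\begin{equation}\label{twopoint}
|\xi_0(x)-\xi_1(x')|\le Nt^\beta\Bigl(C_1\bigl(D(x,x')/t\bigr)^{\beta'}+s\Bigr)\qquad\forall x,x'\in X,
\end{equation}
where $t_s>0$ depends only on $s,\beta,\beta',d,\Lambda,\omega$.
\end{lemma}

\begin{proof}
By linearity we may assume $Nt^\beta=1$. Write $r=D(x,x')/t$ and $G(x,x')=|\xi_0(x)-\xi_1(x')|$, so that $|\xi(x)-\xi(x')|\le r^\beta\le1+r$. By \eqref{barrier} and comparison, $|\xi_0-\xi(x_0)|\le1+d+D_0/t$. At $x_0$ this is \eqref{close}. In the same way $|\xi_1-\xi|\le d+1$. Hence, with $C_0=2d+3$,
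\begin{equation}\label{far}
G\le C_0r^\beta\qquad\text{where }r\ge1.
\end{equation}

\emph{Step 1: maximum points.} Let $\Phi$ be a smooth function with $\Phi'>0$. Suppose that $G-\Phi(r)$ has a maximum at $(x,x')$, with $G(x,x')>0$. We use the variables $(x,y')\in X\times Y$.

If $x\in\partial X$, the vector $-n_Y(y)$ points into $X$. In that direction $\xi_0$ has zero derivative, while $D(\cdot,x')$ has derivative $-\la y-y',n_Y(y)\ra$. Since $Y$ is strictly convex, this is negative unless $x=x'$. If $y'\in\partial Y$, the same argument applies in the direction $-n_X(x')$. So both points are interior whenever $x\ne x'$.

Suppose both points are interior, and let $(\sigma,\rho)$ be a coupling for $H(x),H(x')$, with columns $\sigma_i,\rho_i$. In the direction $(\sigma_i,\rho_i)$, the first and second derivatives of $D$ are
$$
\la\sigma_i,y-y'\ra-\la\rho_i,x-x'\ra\qquad\text{and}\qquad\la\sigma_i,H(x)\sigma_i\ra+\la\rho_i,H(x')^{-1}\rho_i\ra-2\la\sigma_i,\rho_i\ra.
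$$
The second derivatives of $G$ in these $d$ directions add up to $\pm(\cL_0\xi_0(x)-\cL_1\xi_1(x'))$, where $\pm$ is the sign of $\xi_0(x)-\xi_1(x')$. By \eqref{resolvent} this sum is at least $(G-r^\beta)/t$. The second order condition at the maximum thus gives
\begin{equation}\label{second}
G-r^\beta\le\Phi'(r)\bigl(2d-2\tr(\sigma^*\rho)\bigr)+\frac{\Phi''(r)}t\bigl|\sigma^*(y-y')-\rho^*(x-x')\bigr|^2.
\end{equation}
If $r<1$, then $x\in S_t(x')$, so Lemma \ref{LEMalg} applies with $\vartheta=\vartheta(t)$.

\emph{Step 2: near the diagonal.} We claim that if $\tau\in(0,1)$ and $C_0\vartheta(t)\le\tau$, then
\begin{equation}\label{diag}
G\le(C_0+2)\tau^\beta\qquad\text{where }r\le\tau.
\end{equation}
Fix $x_*\in\Int X$ and $\kappa>0$, and maximize
$$
G-C_0\tau^{\beta-1}r-\kappa\bigl(D(x,x_*)+D(x_*,x')\bigr).
$$
Suppose that the maximum is positive. Then $r<1$ at a maximum point, by \eqref{far}. The last term makes the boundary derivatives in Step 1 strict even if $x=x'$, so both points are interior. That term adds $2d\kappa t$ to the right-hand side of \eqref{second}. Using Lemma \ref{LEMalg}(a) and $r^\beta\le\tau^\beta+\tau^{\beta-1}r$, we see that the maximum is at most
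$$
\tau^\beta+C_0\tau^{\beta-1}\vartheta(t)+2d\kappa t\le2\tau^\beta+2d\kappa t.
$$
Letting $\kappa\to0$ proves \eqref{diag}. In particular $\|\xi_0-\xi_1\|_\infty\to0$ as $t\to0$, at a rate that depends only on $\beta,d,\Lambda,\omega$.

\emph{Step 3: away from the diagonal.} Let $\lambda=3/2-\beta'$, so that $1<\lambda<2(1-\beta')$. Take $c_0$ from Lemma \ref{LEMalg}(b), and set $C_1=\max\{C_0,1/(\beta'c_0)\}$ and $\Phi(r)=C_1r^{\beta'}$. Choose $\tau\in(0,1)$ with $(C_0+2)\tau^\beta\le s$.

Suppose that the maximum of $G-\Phi(r)$ exceeds $s$, and that it is attained at $(x,x')$. For $t$ small, \eqref{far} and \eqref{diag} give $\tau<r<1$ there. In particular both points are interior. We compare with the reversed pair, for which we set $r'=D(x',x)/t$. By maximality,
$$
\Phi(r)-\Phi(r')\le G(x,x')-G(x',x)\le2\|\xi_0-\xi_1\|_\infty.
$$
As $r>\tau$, Step 2 shows that $r'/r\ge1-o(1)$ as $t\to0$, uniformly. Define
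$$
p=\sqrt{\frac{1-\beta'}{rt}}\,(y-y'),\qquad q=\sqrt{\frac{1-\beta'}{rt}}\,(x-x').
$$
By \eqref{sym}, $\la p,q\ra=(1-\beta')(1+r'/r)$. So there is $t_s$ such that $\la p,q\ra\ge\lambda$ and $\vartheta(t)\le c_0$ for $t\le t_s$. The right-hand side of \eqref{second} equals $\Phi'(r)J(\sigma,\rho)$, and $\Phi'(r)\ge C_1\beta'$. Lemma \ref{LEMalg}(b) now gives $G\le1-C_1\beta'c_0\le0$, a contradiction.
\end{proof}

\subsection{The linearized problem}

\begin{proposition}\label{PROPlin}
Let $\xi\in C^\infty(X)$ satisfy
\begin{equation}\label{hyp}
\Bigl|\int\Gamma(\xi,\eta)\,d\mu\Bigr|\le\int|\nabla_y\eta|\,dy
\end{equation}
for every Lipschitz function $\eta$ on $X$. Then, for every $\beta\in(0,1/2)$,
$$
|\xi(x)-\xi(x')|\le CD(x,x')^\beta\qquad\forall x,x'\in X.
$$
\end{proposition}

\begin{proof}
Let $N$ be the best constant in this inequality. It is finite because $\xi$ is smooth and $H>0$. Set
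$$
N_*=\sup_{x_0\in X,\ h>0}\ \inf_{k\in\R}\ \frac{h^{-\beta}}{|S_h(x_0)|}\int_{S_h(x_0)}|\xi-k|\,dx.
$$
Campanato's argument gives $N\le CN_*$. Indeed, by \eqref{doubling} the means of $\xi$ on $S_h(x)$ and $S_{h/2}(x)$ differ by at most $CN_*h^\beta$. Summing over dyadic scales, $\xi(x)$ is within $CN_*h^\beta$ of the mean on $S_h(x)$. If $h=D(x,x')$, then by \eqref{quasi} and \eqref{doubling} the sets $S_h(x)$ and $S_h(x')$ lie in $S_{Ch}(x')$ and have volume comparable to it. So their means also differ by at most $CN_*h^\beta$.

We shall bound $N_*$ by a small multiple of $N$ plus a constant. Fix $x_0$, and write $S_h=S_h(x_0)$ and $D_0=D(\cdot,x_0)$.

\emph{Step 1: energy estimates.} We have $|\nabla_y\eta|^2\le\Gamma(\eta)\tr H^{-1}$ and $\int\tr H^{-1}dy=\int_{\partial Y}\la x,n_Y\ra\le C$. Taking $\eta=\xi$ in \eqref{hyp} gives $\int\Gamma(\xi)\,d\mu\le C$, and then $\int|\nabla_y\xi|\,dy\le C$. By the $L^1$ Poincar\'e inequality on $Y$,
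\begin{equation}\label{L1}
\inf_k\int|\xi-k|\,dx\le C.
\end{equation}
If $\eta$ vanishes outside $S_h$ and $h\le2$, then \eqref{hyp} and \eqref{trace} give
\begin{equation}\label{local}
\Bigl|\int\Gamma(\xi,\eta)\,d\mu\Bigr|\le Ch^{\beta-\frac12}|S_h|^{\frac12}\Bigl(\int\Gamma(\eta)\,d\mu\Bigr)^{\frac12}.
\end{equation}
Since $\cL_0=\dv_y\nabla_x$, \eqref{barrier} and the divergence theorem on $Y$ imply
\begin{equation}\label{weakbarrier}
\int\Gamma(D_0,\eta)\,dy\ge-d\int\eta\,dy\qquad\text{for all Lipschitz }\eta\ge0.
\end{equation}
Let $h\le1$ and $\chi=(1-D_0/2h)_+$. Then \eqref{weakbarrier} with $\eta=\chi$ gives $\int\Gamma(\chi)\,dy\le C|S_h|/h$. Put
$$
e_1^2=\int\chi^2\Gamma(\xi)\,d\mu,\qquad e_2^2=\int(\xi-\xi(x_0))^2\,\Gamma(\chi)\,d\mu\le CN^2h^{2\beta-1}|S_h|.
$$
By \eqref{local} with $\eta=\chi^2(\xi-\xi(x_0))$, we have $e_1^2\le2e_1e_2+Ch^{\beta-1/2}|S_h|^{1/2}(e_1+2e_2)$. As $\chi\ge1/2$ on $S_h$, it follows that
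\begin{equation}\label{cacc}
\int_{S_h}\Gamma(\xi)\,d\mu\le C(1+N)^2h^{2\beta-1}|S_h|\qquad(h\le1).
\end{equation}

\emph{Step 2: $\xi$ is close to $\xi_0$.} Let $R\ge1$ and $t\le1/R$, and let $\zeta=\xi_0-\xi$. By \eqref{resolvent}, for all Lipschitz $\eta$,
\begin{equation}\label{zeta}
\int\zeta\eta\,dy+t\int\Gamma(\zeta,\eta)\,dy=-t\int\Gamma(\xi,\eta)\,dy.
\end{equation}
Consider the barrier
$$
b=\frac{(d+1)Nt^\beta}R\Bigl(d+\frac{D_0}t\Bigr).
$$
By \eqref{weakbarrier}, $\int b\eta\,dy+t\int\Gamma(b,\eta)\,dy\ge0$ for $\eta\ge0$. Take $\eta=(\pm\zeta-b)_+$, with either sign. By \eqref{close} it vanishes outside $S_{Rt}$, and \eqref{zeta} gives
$$
\int\eta^2dy+t\int\Gamma(\eta)\,dy\le t\Bigl|\int\Gamma(\xi,\eta)\,dy\Bigr|.
$$
On $S_{Rt}$, the density of $g(y_0)\,dy$ with respect to $d\mu$ differs from $1$ by at most $\vartheta(Rt)$. By \eqref{local} and \eqref{cacc},
$$
\Bigl|\int\Gamma(\xi,\eta)\,dy\Bigr|\le C\bigl(1+\vartheta(Rt)N\bigr)(Rt)^{\beta-\frac12}|S_{Rt}|^{\frac12}\Bigl(\int\Gamma(\eta)\,dy\Bigr)^{\frac12}.
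$$
Young's inequality and $R^{2\beta-1}\le1$ now yield
\begin{equation}\label{L2close}
\int(|\xi_0-\xi|-b)_+^2\,dx\le C\bigl(1+\vartheta(Rt)N\bigr)^2t^{2\beta}|S_{Rt}|.
\end{equation}

\emph{Step 3: absorption.} Fix $\beta'\in(\beta,1/2)$ and let $\theta\in(0,1)$. Given $h$, take $t=h/\theta$, $s=\theta^{\beta'}$ and $R=\theta^{-\beta'}$. There is $h_\theta>0$ such that $h\le h_\theta$ implies
$$
t\le t_s,\qquad Rt\le1,\qquad(R/\theta)^{d/2}\vartheta(Rt)\le\theta^{\beta'}.
$$
For such $h$, we have on $S_h$ both $b\le CNt^\beta\theta^{\beta'}$ and, by \eqref{twopoint}, $|\xi_0-\xi_1(x_0)|\le CNt^\beta\theta^{\beta'}$. Since $|S_{Rt}|\le(R/\theta)^d|S_h|$, \eqref{L2close} gives
$$
\frac1{|S_h|}\int_{S_h}|\xi-\xi_1(x_0)|\,dx\le\bigl(CN\theta^{\beta'}+C_\theta\bigr)t^\beta\le\bigl(CN\theta^{\beta'-\beta}+C_\theta\bigr)h^\beta.
$$
For $h>h_\theta$ we have $|S_h|\ge c_\theta$, and we use \eqref{L1} instead. Altogether,
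$$
N\le CN_*\le C\theta^{\beta'-\beta}N+C_\theta,
$$
with $C$ independent of $\theta$. It remains to choose $\theta$ so that $C\theta^{\beta'-\beta}\le1/2$.
\end{proof}

\subsection{End of the proof}

\emph{Step 1: moving the target.} Assume first that $\tilde\mu=\mu$. For $s\in[0,1]$ let
$$
Y_s=(1-s)Y+s\tilde Y,\qquad\nu_s=\bigl(Y_s,(1-s)g+s\tilde g\bigr),
$$
where $g,\tilde g$ are taken before normalization. These are regular pairs in $\cA$, and they depend smoothly on $s$. Let $g_s$ be the normalized density of $\nu_s$. The support function of $Y_s$ is affine in $s$, so the normal velocity $V_s$ of $\partial Y_s$ satisfies $|V_s|\le d_H(Y,\tilde Y)$. The derivative of the normalizing constant is then bounded by $C\Delta_d$, and $\|\partial_sg_s\|_{L^q(Y_s)}\le C\Delta_q$ for $q\ge d$.

Let $\varphi_s$ be the Brenier potential from $\mu$ to $\nu_s$ with zero mean. It is smooth in $(s,x)$, by the following standard argument \cite{U,GS}. Let $\varrho_s$ be a smooth family of defining functions for $Y_s$. For $(\varphi,k)\in C^{j,1/2}(X)\times\R$, with $j\ge2$, consider the equations
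$$
\log\det\nabla^2\varphi+\log g_s(\nabla\varphi)-\log f=k\ \text{ in }X,\qquad\varrho_s(\nabla\varphi)=0\ \text{ on }\partial X,\qquad\int_X\varphi=0.
$$
At $(\varphi_s,0)$, the linearization in $\varphi$ of the first two is an oblique derivative problem without terms of order zero. It has index zero. By the strong maximum principle and Hopf's lemma, its kernel consists of the constants and its range does not contain $(1,0)$. So the full linearization is invertible, and the implicit function theorem applies. The nearby solutions are uniformly convex and their gradients map $X$ onto the corresponding targets. Conservation of mass forces $k=0$, so they are the Brenier potentials.

Let $\xi=\partial_s\varphi_s$. Differentiating $\int\eta(\nabla\varphi_s)\,d\mu=\int_{Y_s}\eta g_s\,dy$ for smooth $\eta$, we get
\begin{equation}\label{linearized}
\int\Gamma(\xi,\eta)\,d\mu=\int_{Y_s}\eta\,\partial_sg_s\,dy+\int_{\partial Y_s}\eta\,g_sV_s,
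\end{equation}
where $\Gamma$, $H$ and $D$ now refer to $\varphi_s$. The identity extends to Lipschitz $\eta$, and both sides vanish on constants. The Sobolev--Poincar\'e and trace inequalities for $W^{1,1}(Y_s)$ hold with uniform constants, because $Y_s$ is convex with controlled inradius and diameter. So, if $\eta$ has zero mean on $Y_s$,
$$
\|\eta\|_{L^{d/(d-1)}(Y_s)}+\|\eta\|_{L^1(\partial Y_s)}\le C\int|\nabla_y\eta|\,dy.
$$
Hence the right-hand side of \eqref{linearized} is bounded in absolute value by $C\Delta_d\int|\nabla_y\eta|\,dy$. Proposition \ref{PROPlin} gives
\begin{equation}\label{xiholder}
|\xi(x)-\xi(x')|\le C\Delta_dD(x,x')^\beta\qquad\text{for every }\beta<1/2.
\end{equation}

Let $\chi=\varphi_1-\varphi_0$. By \eqref{xiholder}, \eqref{round} and integration in $s$, we have $[\chi]_{C^{0,\gamma}(X)}\le C\Delta_d$ for every $\gamma<1$. Also $[\nabla\chi]_{C^{0,1/2}(X)}\le C$ by Lemma \ref{LEMround}. For $x\in X$ and $\ell\le1$, the set $X$ contains a ball of radius $\ell/\Lambda$ within distance $C\ell$ of $x$. The increment of $\chi$ along the diameter of this ball parallel to $\nabla\chi(x)$ shows that
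$$
|\nabla\chi(x)|\le C\bigl(\Delta_d\ell^{\gamma-1}+\ell^{1/2}\bigr).
$$
Since $\Delta_d\le C$, the choice $\ell=\min\{1,\Delta_d^2\}$ bounds this by $C\Delta_d^{2\gamma-1}$. As $\gamma$ is arbitrary,
\begin{equation}\label{fixedsource}
\|T-\tilde T\|_{L^\infty(X)}\le C\Delta_d^\gamma\qquad\text{for every }\gamma<1.
\end{equation}

\emph{Step 2: interior estimates.} Keep the setting of Step 1, and assume $\omega(r)=\Lambda r^\alpha$. Let $x_0\in\Int X$, $\delta=\dist(x_0,\partial X)$ and $\eps\le1/6$. Take $h=c\delta^3\le1$. By \eqref{round}, for $c$ small,
$$
B(x_0,C^{-1}h^{\frac12+\eps})\subset S_h(x_0)\subset B(x_0,Ch^{\frac12-\eps})\subset B(x_0,\delta/2).
$$
By John's lemma there is an affine change of variables $x=\bar x+h^{1/2}Q\hat x$ that turns $S_h(x_0)$ into a set $\widehat S$ with $B_1\subset\widehat S\subset B_d$. The inclusions above give $\|Q\|+\|Q^{-1}\|\le Ch^{-\eps}$.

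The function $w(\hat x)=D(x,x_0)/h-1$ vanishes on $\partial\widehat S$, has minimum $-1$, and satisfies $\nabla^2w=Q^*HQ$. Comparison with paraboloids therefore shows that $c\le|\det Q|\le C$. The function $\det H=f/g_s(\nabla\varphi_s)$ has bounded $C^{0,\alpha/2}$ norm in $x$, hence also in $\hat x$. So Theorem \ref{THMint} applies to $w$, and it gives $\|H(x_0)\|\le Ch^{-2\eps}$.

In the variable $\hat x$, \eqref{linearized} implies
$$
-\dv\bigl(f(\nabla^2w)^{-1}\nabla\xi\bigr)=hF\ \text{ in }\widehat S,\qquad F=\det H\cdot(\partial_sg_s)(\nabla\varphi_s),
$$
with $\|F\|_{L^q(\widehat S)}\le Ch^{-d/(2q)}\Delta_q$. On the ball given by Theorem \ref{THMint}, this equation is uniformly elliptic with uniformly H\"older coefficients. Since $q>d$, its right-hand side is the divergence of a H\"older vector field of norm at most $Ch\|F\|_{L^q}$. The interior gradient estimate \cite[Theorem 8.32]{GT} and \eqref{xiholder} give, at the point $x_0$,
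$$
|\nabla_{\hat x}\xi|\le C\bigl(h^{\frac12-\eps}+h^{1-\frac d{2q}}\bigr)\Delta_q,\qquad\text{and so}\qquad|\nabla_x\xi|\le Ch^{-2\eps}\Delta_q.
$$
Renaming $\eps$, we have proved for every $\eps>0$ that
\begin{equation}\label{interior}
\|\nabla^2\varphi_s(x)\|\le C\dist(x,\partial X)^{-\eps},\qquad|\partial_s\nabla\varphi_s(x)|\le C\Delta_q\dist(x,\partial X)^{-\eps}.
\end{equation}
This gives \eqref{hess} for all regular pairs, and \eqref{stab2} when $\tilde\mu=\mu$.

\emph{Step 3: moving the source.} In general, let $\bar T$ be the Brenier map from $\mu$ to $\tilde\nu$. Steps 1 and 2 compare $T$ with $\bar T$. They also compare $\bar T^{-1}$ with $\tilde T^{-1}$, which are Brenier maps with the common source $\tilde\nu$. For $x\in X$, the point $x''=\tilde T^{-1}(\bar T(x))$ thus satisfies $|x''-x|\le C\Delta_d^\gamma$, and
$$
|\bar T(x)-\tilde T(\tilde x)|=|\tilde T(x'')-\tilde T(\tilde x)|\le C\bigl(|x-\tilde x|+\Delta_d^\gamma\bigr)^\gamma.
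$$
With \eqref{fixedsource} this proves \eqref{stab1}, since $\gamma<1$ is arbitrary.

For \eqref{stab2}, join $\mu$ to $\tilde\mu$ by the path $\mu_s$ of Step 1, with supports $X_s$. Let $T_s$ be the Brenier map from $\mu_s$ to $\tilde\nu$. Let $x\in\Int(X\cap\tilde X)$ and $\delta=\dist(x,\partial(X\cap\tilde X))$. Since $X\cap\tilde X\subset X_s$, we have $\dist(x,\partial X_s)\ge\delta$. Since $T_s^{-1}$ is uniformly $1/2$-H\"older and maps boundary to boundary, $\dist(T_s(x),\partial\tilde Y)\ge c\delta^2$. Differentiating $T_s^{-1}(T_s(x))=x$ gives
$$
\partial_sT_s(x)=-\nabla T_s(x)\,(\partial_sT_s^{-1})(T_s(x)).
$$
By \eqref{hess} and \eqref{interior}, this has norm at most $C\Delta_q\delta^{-3\eps}$. Integrating in $s$ and renaming $\eps$ proves \eqref{stab2}.

\emph{Step 4: approximation.} Given arbitrary pairs in $\cA$, approximate each body from outside by smooth bodies of positive curvature in $B_\Lambda$, and mollify the functions. We obtain regular pairs in the same class $\cA$, and the quantities $\Delta_q$ converge. By Lemma \ref{LEMround}, the corresponding Brenier maps and their inverses are uniformly H\"older. Along a subsequence they converge uniformly on the original bodies to mutually inverse maps. The limits are gradients of convex functions and transport the limit measures, so they are the Brenier maps. The estimates \eqref{stab1}, \eqref{hess} and \eqref{stab2} pass to the limit.

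Finally, the $L^p$ bounds follow by taking $\eps<1/p$. Indeed, in a convex subset of $B_\Lambda$, the points within $\delta$ of the boundary form a set of measure at most $C\delta$. \qed

\section{Proof of Theorem \ref{THM2}}\label{PROOF2}

Apply to the target the linear change of variables $y\mapsto(Ey_1,e^{-A_2}y_2)$, which affects neither the regularity hypotheses nor the conclusions. By \eqref{compat}, the two measures now have the same image under $\pi_2$, and $\pi_2(\Omega_1)=P$. By Proposition \ref{PROPcost}, a transport plan has finite cost exactly when it is concentrated on $\{x_2=y_2\}$. Its cost is then the integral of $\frac12|x_1-y_1|^2$, plus a constant that does not depend on the plan.

Extend $f_0,f_1$ to $\R^n$, keeping their bounds and their modulus. For $z\in\Int P$ set
$$
X_z=\{x_1\mid(x_1,z)\in\Omega_0\},\qquad Y_z=\{y_1\mid(y_1,z)\in\Omega_1\}.
$$
The pairs $\mu_z=(X_z,f_0(\cdot,z))$ and $\nu_z=(Y_z,f_1(\cdot,z))$ represent the conditional measures of $\mu_0$ and $\mu_1$.

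Fix a compact set $K\subset\Int P$, and let $z_*$ be the projection of an interior point of $\Omega_0$. There is $\kappa>0$ such that each $z\in K$ can be written $(1-\kappa)z'+\kappa z_*$ with $z'\in P$. By convexity, $X_z$ contains a translate of $\kappa X_{z_*}$. The same argument applies to $Y_z$. So all the pairs $\mu_z,\nu_z$ with $z\in K$ belong to one class $\cA(d,\Lambda,C\omega)$.

For each unit vector $e$, the function $z\mapsto\max_{X_z}\la\cdot,e\ra$ is concave on $P$ and bounded independently of $e$. It is therefore Lipschitz on $K$, uniformly in $e$. Hence
\begin{equation}\label{slices}
d_H(X_z,X_{z'})+d_H(Y_z,Y_{z'})\le C|z-z'|\qquad\forall z,z'\in K.
\end{equation}
Writing $\Delta_q(z,z')=\Delta_q(\mu_z,\mu_{z'})+\Delta_q(\nu_z,\nu_{z'})$, we get
\begin{equation}\label{Deltaz}
\Delta_q(z,z')\le C\bigl(|z-z'|+\omega(|z-z'|)\bigr)\qquad\forall z,z'\in K.
\end{equation}

Let $T_z:X_z\to Y_z$ be the Brenier map from $\mu_z$ to $\nu_z$, and define $T(x_1,z)=(T_z(x_1),z)$. The Euclidean cost on $\R^d$ is a controllable LQ cost, so Theorem \ref{THM1} applies to the maps $T_z$. Estimates \eqref{stab1} and \eqref{Deltaz} give (i), and the same bound for $T^{-1}$. Thus $T$ is a homeomorphism between the stated sets, which have full measure, and $T_\sharp\mu_0=\mu_1$.

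Any plan of finite cost disintegrates with respect to $x_2$ into plans between $\mu_z$ and $\nu_z$. By Brenier's theorem its cost is at least that of $T$, with equality only if these plans are induced by $T_z$ for almost every $z$. So $T$ is the unique optimal transport map, as in \cite{HPR}.

\medskip
We turn to (ii). The first assertion follows from (i). Let $x=(x_1,z)$ and $x'=(x_1',z')$ be as in the statement. If $|x-x'|\ge\delta/2$, then (i) gives
$$
|T(x)-T(x')|\le C|x-x'|^{\alpha\gamma}\le C\delta^{-\alpha(1-\gamma)}|x-x'|^\alpha,
$$
which suffices for $\gamma$ close to $1$. Otherwise $x_1$ lies in $X_z\cap X_{z'}$, at distance at least $\delta/2$ from its boundary, and the segment $[x_1,x_1']$ stays at distance at least $\delta/2$ from $\partial X_{z'}$. By \eqref{stab2}, \eqref{hess} and \eqref{Deltaz},
$$
|T_z(x_1)-T_{z'}(x_1)|+|T_{z'}(x_1)-T_{z'}(x_1')|\le C\delta^{-\eps}\bigl(|z-z'|^\alpha+|x_1-x_1'|\bigr).
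$$
This proves (ii).

\medskip
For (iii), extend $f_0,f_1$ instead by a Sobolev extension operator, and truncate the extensions between the original bounds. Their gradients lie in $L^p(\R^n)$, so they are H\"older continuous with exponent $1-n/p$. Theorem \ref{THM1}(ii) applies with $q=p>d$. It gives
$$
\|\nabla T_z\|_{L^p(X_z)}\le C,\qquad\|T_z-T_{z'}\|_{L^p(X_z\cap X_{z'})}\le C\Delta_p(z,z')\qquad\forall z,z'\in K.
$$
The first bound and Fubini's theorem show that the weak derivatives of $T$ in $x_1$ belong to $L^p(\Int\Omega_0^K)$. For $v\in\R^{n-d}$, the second bound and \eqref{slices} give
\begin{align*}
\int_{\Omega_0^K\cap(\Omega_0^K-(0,v))}|T(x+(0,v))-T(x)|^p\,dx
&\le C|v|^p+C\sum_{i=0,1}\|f_i(\cdot+(0,v))-f_i\|^p_{L^p(\R^n)}\\
&\le C|v|^p.
\end{align*}
So the weak derivatives in $x_2$ belong to $L^p(\Int\Omega_0^K)$ as well. Exchanging the two measures gives the statements for $T^{-1}$. \qed

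\section{Examples}\label{EXAMPLES}

We take the system $\dot x_1=u$, $\dot x_2=0$, with $W=0$ and $U=I_d$, and write $z=x_2$. A transport map that preserves $z$ and is the gradient of a convex function on each leaf is then optimal.

\subsection{The exponents cannot be raised}

Let $d=1$, $n=2$ and $\Omega_0=\Omega_1=[0,1]^2$. Take $f_1=1$ and $f_0(x_1,z)=1+a(z)(2x_1-1)$, with $|a|\le1/2$. Then
$$
T(x_1,z)=\bigl(x_1+a(z)(x_1^2-x_1),\,z\bigr).
$$
Across the leaves, $T$ is exactly as regular as $a$. So the exponents $\alpha$ and $p$ in Theorem \ref{THM2} are optimal, even in the interior, and the continuity of the densities cannot be dropped.

Smoother densities do not make $T$ differentiable everywhere. For the uniform measures on
$$
\Omega_0=\{0\le x_1\le2-|z|,\ |z|\le1\},\qquad\Omega_1=\{|z|\le x_1\le2,\ |z|\le1\},
$$
the optimal map is $T(x_1,z)=(x_1+|z|,z)$.

\subsection{The loss at the boundary}

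Let $d=2$, and let $T_0$ be the Brenier map between the uniform measures on a triangle $X$ and on a square $Y$. Collins, Firester and Tong \cite[Corollary 1.5]{CFT} showed that such a map between polytopes with different numbers of vertices is never Lipschitz. So $\partial_eT_0$ is unbounded for some unit vector $e$. For the uniform measures on
$$
\Omega_0=\{(x_1,z)\mid x_1-ze\in X,\ |z|\le1\},\qquad\Omega_1=Y\times[-1,1],
$$
we have $T(x_1,z)=(T_0(x_1-ze),z)$. Its derivatives along the leaves and across the leaves are both unbounded on every leaf. Hence Theorem \ref{THM2} fails with $\gamma=1$ in (i), with $\alpha=1$ and $\eps=0$ in (ii), and with $p=\infty$ in (iii). The same example shows that \eqref{stab1} fails for $\gamma=1$, even when $x=\tilde x$.

\subsection{The extreme leaves}

Let $d=2$, $n=3$ and $x_1=(s_1,s_2)$. Consider the uniform measures on the prisms
$$
\Omega_0=\{|s_1|\le z\le1,\ |s_2|\le1\},\qquad\Omega_1=\{|s_2|\le z\le1,\ |s_1|\le1\}.
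$$
The optimal map is $T(s_1,s_2,z)=(s_1/z,\,zs_2,\,z)$, which has no limit at the origin. So one cannot take $K=P$ in Theorem \ref{THM2}. The continuity asserted in \cite[Theorem 2.3]{HPR} must likewise be understood away from the extreme leaves.

\section{Final comments}\label{COMMENTS}

For a single Brenier map between convex bodies, global $C^{0,\gamma}$ and $W^{1,p}$ regularity for all $\gamma<1$ and $p<\infty$ is due to Savin and Yu \cite{SY} for constant densities in the plane, and to Collins and Tong \cite{CT} for Dini continuous densities in any dimension. It was extended to continuous densities by Chen, Li and Wang, as reported in the introduction of \cite{CFT}. These results cover the regularity of one map in the controllable case, and the regularity along each leaf in general. Theorem \ref{THM2} supplies the transverse directions.

In statistics, maps like the one in Theorem \ref{THM2} are called conditional Brenier maps or block-triangular maps \cite{CCG}. The survey \cite[Section 2.5]{BBH} describes their regularity in the conditioning variable as open in general. The closest results we know are the following two. Gonz\'alez-Sanz and Sheng \cite{GS} prove $C^1$ dependence on a parameter for a fixed uniformly convex $C^2$ source and a $C^1$ curve of uniformly convex $C^{2,\alpha}$ targets with $C^{1,\alpha}$ densities. Caja-Lopez, Delgadino and Kitagawa \cite[Theorem 1.3]{CDK} prove a Lipschitz estimate for the map, in a H\"older norm, in terms of the $L^q$ distance between H\"older densities on fixed uniformly convex $C^{2,\alpha}$ domains. They leave open which of these hypotheses can be relaxed. Both works rely on global Hessian bounds, which fail for general convex bodies. Theorem \ref{THM1} has a slightly weaker conclusion, as it must by Section \ref{EXAMPLES}, but it allows both supports to move and to be arbitrary convex bodies, and its part (i) needs only continuous densities.

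Another line of work, including \cite{DM,OA,LM}, allows arbitrary target measures. There the estimates for the map are in $L^2$, and the optimal exponent with respect to the quadratic Wasserstein distance is $1/3$ \cite{OA}.

Several tools in the proof are borrowed. Differentiating the potential along a path of measures goes back at least to Loeper \cite{L}, and is used in \cite{GS,CDK,LM}. The form $\Gamma$ and its diffusion operator were studied by Kolesnikov \cite{K}. Lemma \ref{LEMtwo} follows the doubling of variables of Ishii and Lions \cite{IL}, and the two couplings in Lemma \ref{LEMalg} correspond to the synchronous and reflection couplings of diffusions \cite{LR}. What appears to be new is to couple $\cL_0$ at one point with $\cL_1$ at the other, through the Bregman divergence. The densities then enter only through the ratio of two values of $\det H$, and the boundaries only through a sign.

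One endpoint is not settled here. For $C^{0,\alpha}$ densities with $\alpha<1$, we obtain the exponent $\alpha$ in the interior and every smaller exponent on $\Omega_0^K$. We do not know whether $\alpha$ itself is attained on $\Omega_0^K$.

\begin{thebibliography}{99}

\bibitem{AL} A. Agrachev and P. Lee. Optimal transportation under nonholonomic constraints. \emph{Trans. Amer. Math. Soc.} 361 (2009), 6019--6047.

\bibitem{BBH} R. Baptista, B. Bloem-Reddy and B. Hosseini. Transport for conditional sampling: foundations and applications. arXiv:2611.01436.

\bibitem{Br} Y. Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44 (1991), 375--417.

\bibitem{C90} L. Caffarelli. Interior $W^{2,p}$ estimates for solutions of the Monge--Amp\`ere equation. \emph{Ann. of Math.} 131 (1990), 135--150.

\bibitem{C92} L. Caffarelli. Boundary regularity of maps with convex potentials. \emph{Comm. Pure Appl. Math.} 45 (1992), 1141--1151.

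\bibitem{C96} L. Caffarelli. Boundary regularity of maps with convex potentials II. \emph{Ann. of Math.} 144 (1996), 453--496.

\bibitem{CDK} F.-U. Caja-Lopez, M. G. Delgadino and J. Kitagawa. Stability of optimal transport maps and second variation of the 2-Monge--Kantorovich distance. arXiv:2605.24232.

\bibitem{CCG} G. Carlier, V. Chernozhukov and A. Galichon. Vector quantile regression: an optimal transport approach. \emph{Ann. Statist.} 44 (2016), 1165--1192.

\bibitem{CFT} T. C. Collins, B. Firester and F. Tong. Optimal regularity of optimal transport and degenerations of convex cones. arXiv:2609.37847.

\bibitem{CT} T. C. Collins and F. Tong. Boundary regularity of optimal transport maps on convex domains. arXiv:2507.05395.

\bibitem{DM} A. Delalande and Q. M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. arXiv:2103.05934.

\bibitem{GT} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

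\bibitem{GS} A. Gonz\'alez-Sanz and S. Sheng. Linearization of Monge--Amp\`ere equations and statistical applications. arXiv:2408.06534.

\bibitem{HPR} A. Hindawi, J.-B. Pomet and L. Rifford. Mass transportation with LQ cost functions. \emph{Acta Appl. Math.} 113 (2011), 215--229.

\bibitem{IL} H. Ishii and P.-L. Lions. Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. \emph{J. Differential Equations} 83 (1990), 26--78.

\bibitem{JS} Y. Jhaveri and O. Savin. On the regularity of optimal transports between degenerate densities. \emph{Arch. Ration. Mech. Anal.} 245 (2022), 819--861.

\bibitem{K} A. V. Kolesnikov. Hessian metrics, $CD(K,N)$-spaces, and optimal transportation of log-concave measures. \emph{Discrete Contin. Dyn. Syst.} 34 (2014), 1511--1532.

\bibitem{LM} C. Letrouit and T. Manole. Sharp stability of Brenier potentials and its link to Poincar\'e inequalities. arXiv:2610.37659.

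\bibitem{LR} T. Lindvall and L. C. G. Rogers. Coupling of multidimensional diffusions by reflection. \emph{Ann. Probab.} 14 (1986), 860--872.

\bibitem{L} G. Loeper. On the regularity of the polar factorization for time dependent maps. \emph{Calc. Var. Partial Differential Equations} 22 (2005), 343--374.

\bibitem{OA} OpenAI. Sharp one-third stability of Brenier maps. Preprint, 2026, \texttt{github.com/openai/math}.

\bibitem{RS} L. Rizzi and A. J. A. Schiavoni Piazza. Linear quadratic optimal transport and interpolation inequalities. arXiv:2605.23608.

\bibitem{SY} O. Savin and H. Yu. Regularity of optimal transport between planar convex domains. \emph{Duke Math. J.} 169 (2020), 1305--1327.

\bibitem{U} J. Urbas. On the second boundary value problem for equations of Monge--Amp\`ere type. \emph{J. Reine Angew. Math.} 487 (1997), 115--124.

\end{thebibliography}

\end{document}
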